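# A Short Proof that CrowdUCB is Incentive Compatible with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CrowdUCB is a deterministic multi-armed bandit (MAB) mechanism that auctions blocks of tasks to workers with private costs and unknown qualities. Jain, Ghalme, Bhat, Gujar, and Narahari showed that it is ex-post incentive compatible (EPIC) when workers share the requester's beliefs and do not know the number of tasks $T$. We replace their case analysis of underbids, overbids, and block lengths by one identity. A task is worth the same margin $m$ to a worker however he obtains it, and a truthful bid earns him $\max(m,0)$. The one lemma behind this identity also gives ex-post individual rationality (EPIR) and reduces the regret bound to the usual calculation. When workers know their qualities, the identity improves the error in the $\varepsilon$-EPIC guarantee from order $(\ln T)^{3/2}$ to order $\ln T$. Two small examples show the limits of these guarantees.

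**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Economics, Theory

**Keywords:** MAB mechanisms, Block allocation, Second-price auctions, Crowdsourcing

## 1. INTRODUCTION

A requester who hires from a crowd must learn how good the workers are and must ask them what they cost. The CrowdUCB mechanism of Jain et al. [9] does both. It ranks workers by an upper confidence bound (UCB), awards the leader a block of tasks, pays him, and holds a new auction. The main theorem about it [9, Theorem 2] is that it is EPIC. Companion theorems give EPIR and $O(\ln T)$ regret.

### From Blocks to Single Tasks

The difficulty is that a bid changes the length of a block, and with it the time of the next auction. The proof in [9] tracks these changes. It rests on two monotonicity lemmas and two observations, and it compares truthful and untruthful block lengths in four cases with further subcases.

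We never compare block lengths. Every task, even in the middle of a block, goes to a worker with the highest current index. Under the beliefs assumed in [9], every task is also paid at its current second price. The block boundaries therefore drop out of the worker's utility, and Vickrey's argument [11] applies.

### What the Theorem Guarantees

The inequality that defines EPIC in [9] has the same history on both sides. The proof given there also compares a truthful run with a deviating run, over the block at stake. It dismisses later gains because a worker who does not know $T$ will not sacrifice present utility for them. We prove both the defining inequality and the comparison of runs.

One might want more: that truthful bidding maximizes total utility when each run follows its own history to the end. That statement is false for CrowdUCB (Section 7).

### Contributions

- We prove that the unmodified mechanism is EPIR and EPIC and has logarithmic regret (Section 5). No result of [9] is assumed. The only outside tool is Hoeffding's inequality, used for regret alone.
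- For known qualities, we obtain $\varepsilon=MB\ln T$ on every history, in place of $\sqrt2MB(\ln T)^{3/2}$ in expectation (Section 6). Here $M$ is the reward per success and $B$ bounds the block size.
- We show that a worker who accepts an initial loss can profit from either an overbid or an underbid (Section 7).

## 2. RELATED WORK

Deterministic MAB mechanisms that are truthful over the whole horizon are subject to the $\Omega(T^{2/3})$ regret bounds of Babaioff et al. [2] and Devanur and Kakade [5] for pay-per-click auctions. Later work avoids these bounds by randomizing [3], by relaxing the notion of regret [10], or by relaxing truthfulness [7, 9].

The closest argument to ours concerns auctions of one item at a time. A second-price auction with UCB scores is truthful within each round; see Feng et al. [6, Proposition 8]. That fact does not cover a bid that governs a block of bid-dependent length. Chen et al. [4] point out that per-round critical payments do not imply dynamic truthfulness under UCB. Our examples make this concrete for CrowdUCB.

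We know of no proof of the CrowdUCB theorem other than the original, and two of our ingredients come from it. Our Observation 1 reproves the monotonicity behind Observation 1 and Lemma 1 of [9]. Our Lemma 1 combines inequalities that appear in the proofs of Theorems 1 and 3 of [9]. In that paper, agreement with the UCB1 algorithm [1] is derived after EPIC and is used only for regret. The simplification comes from proving it first and combining it with identity (5) below.

## 3. THE MODEL

There are $T$ tasks and $K\ge2$ workers. Worker $i$ has a private cost $c_i\in[c_{\min},c_{\max}]$ per task. He succeeds on each task independently with probability $q_i$, and a success is worth $M>0$ to the requester. His utility from a task is his payment minus $c_i$ if he receives it, and zero otherwise.

| Symbol | Meaning |
|---|---|
| $I_s$ | Worker who receives task $s$ |
| $h^s$ | Allocations and outcomes before task $s$ |
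| $N_{i,s},\ S_{i,s}$ | Numbers of tasks and successes of worker $i$ in $h^s$ |
| $\hat q_{i,s}=S_{i,s}/N_{i,s}$ | Estimated quality |
| $\beta_{i,s}=\sqrt{2\ln s/N_{i,s}}$ | Confidence radius |
| $W_{i,s}(b_i)=M(\hat q_{i,s}+\beta_{i,s})-b_i$ | Index of worker $i$ with bid $b_i$ |
| $u_{i,s}(b;h^s)$ | Utility of worker $i$ from task $s$ under bid vector $b$ |

**Table 1: Notation**

The first $K$ tasks go to the workers in turn. Their payment is not specified in [9]; we take it to be $c_{\max}$, which is individually rational and independent of the bids. From now on, task numbers exceed $K$ and so are at least 3.

The main theorem of [9] has two hypotheses. We state them in the form in which they are used there.

- **Shared beliefs.** Looking ahead from any auction, worker $i$ credits each of his future tasks with the requester's current estimate of his quality. So $\hat q_{i,s}$ stays constant in the histories he anticipates. To cover these histories, we allow outcomes anywhere in $[0,1]$. Past outcomes and the outcomes of other workers are arbitrary.
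- **Unknown horizon.** A worker rejects a deviation that begins with a loss, since the tasks that would repay it may not exist. See [9, Section 3 and the proofs of Theorems 2 and 4].

The following definitions are those of [9].

**Definition 1 (EPIR).** For all $i$, $s$, $h^s$, $c_i$, and $b_{-i}$, we have $u_{i,s}(c_i,b_{-i};h^s)\ge0$.

**Definition 2 (EPIC).** For all workers $i$, costs, histories, and bids $b_{i,s}$,
$$\sum_{s}u_{i,s}(c_i,c_{-i};h^s)\ \ge\ \sum_{s}u_{i,s}(b_{i,s},c_{-i};h^s).$$

**Definition 3 ($\varepsilon$-EPIC).** In expectation over the realized history, the right side above exceeds the left by at most $\varepsilon$. If $\varepsilon=o(T)$, the mechanism is *asymptotically EPIC*.

**Definition 4 (Regret).** Let $i^*$ maximize $Mq_i-c_i$, and let $\Delta_j=(Mq_{i^*}-c_{i^*})-(Mq_j-c_j)$. The regret is $R=\sum_{s=1}^T\Delta_{I_s}$ under truthful bidding.

As in [9], the symbol $u_{i,s}$ suppresses the task $t\le s$ at which the block containing $s$ was auctioned. We allow any $t$ compatible with the bids and the history. This means that the auction at $t$ awards a block containing $s$, and that $h^s$ gives tasks $t,\dots,s-1$ to its winner. Our inequalities hold even when the two sides use different values of $t$.

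## 4. THE MECHANISM: CROWDUCB

Given the bids of the other workers, define
$$P_{i,s}(x)=M(x+\beta_{i,s})-\max_{j\ne i}W_{j,s}(b_j).\tag{1}$$
This is the largest bid with which $i$ would lead at task $s$ if his estimated quality were $x$. It is increasing in $x$ and does not involve $b_i$.

### 4.1 Allocation Rule

An auction at task $t$ is won by a worker $i$ with the highest index, with ties broken in a fixed order. While $i$ keeps working, $N_{i,s}=N_{i,t}+s-t$ and the other workers' records are frozen. The functions $P_{i,s}$ can therefore be computed in advance.

The winner receives tasks $t,\dots,e$, where $e\le T$ is the last task at which he would still lead after failing every intervening task. That is, $e$ is largest such that
$$b_i\le P_{i,e}\big(S_{i,t}/N_{i,e}\big).\tag{2}$$
The value $e=t$ always qualifies. This is Equation (2) of [9], with $e=t+\tau_t$. The next auction is held at task $e+1$.

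### 4.2 Properties of the Allocation Rule

**Observation 1.** *If $i$ receives task $s$ and the other bids are fixed, then $P_{i,s+1}(x)\le P_{i,s}(x)$ for all $x$.*

PROOF. Write $\beta_{i,s}^2=2\cdot\frac{\ln s}{s}\cdot\frac{s}{N_{i,s}}$. Adding one to both $s$ and $N_{i,s}$ increases neither fraction, because $s\ge3$ and $s\ge N_{i,s}$. The other workers' indices change only through $\ln s$, so they increase. $\square$

**Lemma 1.** *Let $s$ belong to a block won by $i$ at task $t$. For any bids and outcomes,*
$$b_i\le P_{i,s}(\hat q_{i,t})\qquad\text{and}\qquad b_i\le P_{i,s}(\hat q_{i,s}).$$
*In particular, every task goes to a worker with the highest current index.*

PROOF. Both $x=\hat q_{i,t}$ and $x=\hat q_{i,s}$ are at least $S_{i,t}/N_{i,e}$. By (2) and Observation 1,
$$b_i\le P_{i,e}(S_{i,t}/N_{i,e})\le P_{i,e}(x)\le P_{i,s}(x).$$
For $x=\hat q_{i,s}$, this says that $W_{i,s}(b_i)\ge\max_{j\ne i}W_{j,s}(b_j)$. $\square$

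### 4.3 Payment Scheme

For task $s$ of a block won at task $t$, worker $i$ is paid
$$p_{i,s}=P_{i,s}(\hat q_{i,t}).\tag{3}$$
This is Equation (5) of [9].

## 5. PROPERTIES OF CrowdUCB: UNKNOWN QUALITIES

**Theorem 1.** *CrowdUCB satisfies EPIR.*

PROOF. By Lemma 1, the payment (3) is at least the winner's bid. $\square$

Part (a) of the next theorem is the main theorem of [9]. Part (b) is the accompanying comparison of runs, extended to arbitrary adaptive deviations.

**Theorem 2.** *Assume shared beliefs.*

*(a) CrowdUCB satisfies EPIC, and the defining inequality holds term by term.*

*(b) Start two runs at the same auction, with the same history and success realization, and with all workers other than $i$ truthful. Worker $i$ is truthful in the first run and earns $u_s$ from task $s$. He bids arbitrarily in the second run and earns $u'_s$. Let $r$ be the first task that the runs allocate differently ($r=\infty$ if there is none). Then:*

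1. *$u'_s=u_s$ for $s<r$.*
2. *$u'_r\le u_r$, strictly so unless two workers tie for the highest true index $W_{j,r}(c_j)$.*
3. *$u'_s\le0\le u_s$ whenever the second run gives all of $r,\dots,s$ to $i$.*

PROOF. (a) Define the *margin* of worker $i$ at task $s$ by
$$m_s=P_{i,s}(\hat q_{i,s})-c_i=W_{i,s}(c_i)-\max_{j\ne i}W_{j,s}(c_j).\tag{4}$$
It is determined by $h^s$ and the costs. Shared beliefs give $\hat q_{i,t}=\hat q_{i,s}$ in (3). So, whatever $i$ bids and wherever the block began,
$$u_{i,s}=\mathbb 1\{I_s=i\}\,m_s\ \le\ \max(m_s,0).\tag{5}$$
If he bids truthfully, Lemma 1 gives him task $s$ when $m_s>0$ and denies it to him when $m_s<0$. Truthful bidding thus attains equality in (5), which proves (a).

(b) The two runs have the same $h^s$, and hence the same $m_s$, for $s\le r$. So (5) gives item 1 and $u'_r\le u_r$.

Suppose there is no tie at $r$, so that $m_r\ne0$. If neither run gave $r$ to $i$, Lemma 1 would make its two recipients tie for the highest true index. Hence exactly one run gives $r$ to $i$, and $u_r-u'_r=|m_r|>0$. This proves item 2.

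In item 3, the truthful run does not give $r$ to $i$, so $m_r\le0$. By Observation 1 and shared beliefs, the margin in the second run cannot increase while $i$ keeps working. Now apply (5) to each run. $\square$

Barring ties, then, a deviation either changes nothing or begins with a loss. A worker with an unknown horizon has no reason to make it. This last inference is the only use of that hypothesis.

**Theorem 3.** *Under truthful bidding, CrowdUCB allocates as UCB1 does, up to tie-breaking, and*
$$\mathbb E[R]\le\sum_{j:\Delta_j>0}\Big(\frac{8M^2\ln T}{\Delta_j}+2\Delta_j\Big).$$

PROOF. UCB1 is the rule that gives each task to a worker with the highest current index, so the first claim is Lemma 1. The rest is the argument of Auer et al. [1], with costs included.

Hoeffding's inequality [8] says that the mean of $n$ independent Bernoulli($q$) variables is at least $q+a$ with probability at most $\exp(-2na^2)$, for $a>0$. The same bound holds for its being at most $q-a$.

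Fix $j$ with $\Delta_j>0$. Call task $s$ *bad* if
$$\hat q_{j,s}\ge q_j+\beta_{j,s}\quad\text{or}\quad\hat q_{i^*,s}\le q_{i^*}-\beta_{i^*,s}.$$
A union bound over the fewer than $s$ possible sample sizes shows that $s$ is bad with probability at most $2s\cdot s^{-4}$. The expected number of bad tasks is thus at most $\sum_{s\ge3}2s^{-3}<1$.

If $j$ receives a task $s$ that is not bad, then $W_{j,s}(c_j)\ge W_{i^*,s}(c_{i^*})$ gives $\Delta_j<2M\beta_{j,s}$. Hence $1\le N_{j,s}<8M^2\ln T/\Delta_j^2$. Each value of $N_{j,s}$ occurs for at most one of his tasks. Including his initial task, he receives at most $8M^2\ln T/\Delta_j^2+2$ tasks in expectation. Multiply by $\Delta_j$ and sum over $j$. $\square$

## 6. PROPERTIES OF CrowdUCB: KNOWN QUALITIES

A worker who knows $q_i$ expects his estimate to move during a block. Identity (5) then acquires a small error term.

**Theorem 4.** *Suppose, as in [9, Theorem 4], that every block satisfies $e-t\le B$. Then CrowdUCB is $\varepsilon$-EPIC with $\varepsilon=MB\ln T$, and the bound holds on every history.*

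PROOF. Fix a history and a task $s$. By (3) and (4), if $s$ lies in a block auctioned at $t$, then
$$u_{i,s}=\mathbb 1\{I_s=i\}\,m_s+\mathbb 1\{I_s=i\}\,M(\hat q_{i,t}-\hat q_{i,s}).$$
By Lemma 1, truthful bidding maximizes the first term. Let the truthful and untruthful blocks begin at $t$ and $t'$. The gain from misreporting at $s$ is then at most $M$ times the largest difference among $\hat q_{i,t}$, $\hat q_{i,t'}$, and $\hat q_{i,s}$.

Put $t_0=\min(t,t')\ge s-B$. A single worker performed tasks $t_0,\dots,s-1$, so the three estimates coincide unless $t_0<s$ and that worker is $i$. In that case all three lie in
$$\Big[\frac{S_{i,t_0}}{N_{i,s}},\ \frac{S_{i,t_0}+s-t_0}{N_{i,s}}\Big].$$
The lower bound holds because each estimate counts at least $S_{i,t_0}$ successes in at most $N_{i,s}$ tasks. The upper bound is the same statement for failures.

The gain at $s$ is therefore at most $MB/N_{i,s}$, and it can be positive only if $i$ performed task $s-1>K$. Over such $s$, the numbers $N_{i,s}$ are distinct integers in $[2,T]$. The total gain is at most $MB\sum_{n=2}^T1/n\le MB\ln T$. $\square$

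For $T\ge2$, this is smaller than the value $\sqrt2MB(\ln T)^{3/2}$ in [9].

**Corollary 1.** *With known qualities and bounded blocks, CrowdUCB is asymptotically EPIC.*

## 7. EXAMPLES

We now show that Theorem 2(b) cannot be extended to total utility over the whole horizon. Take $K=2$, $M=1$, and $0<\delta\le0.01$, with all costs and bids inside the allowed range. Put
$$g=\sqrt{2\ln4}-\sqrt{\ln4}\approx0.4877.$$
Both workers succeed on their initial tasks and would succeed on task 3. Worker 1 always succeeds, so shared beliefs are exactly correct for him and his utilities are given by (5).

In every auction below, the two bids differ by $\delta$. The lower bidder wins task 3. The other worker wins task 4, since his confidence radius is larger by $g>\delta$. Each of these blocks is a single task, because one failure would reduce the winner's estimate to $1/2$ and violate (2).

**Example 1 (overbidding).** Let $c_2=c_1+\delta$, and let worker 2 always succeed. Worker 1 deviates only at task 3.

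| Bid of worker 1 at task 3 | Utility, task 3 | Utility, task 4 |
|---|---|---|
| $c_1$ | $\delta$ | $0$ |
| $c_1+2\delta$ | $0$ | $g+\delta$ |

Both runs reach task 5 with the same counts and estimates, and they agree from then on. The overbid thus gains exactly $g$ for every $T\ge4$.

Uncertainty about $T$ does not by itself prevent this. Under any prior with $\Pr(T\ge4)>0$, the expected gain $g\Pr(T\ge4)-\delta\Pr(T=3)$ is positive for small $\delta$.

The exception for ties is also needed. If $c_1=c_2$ and ties favor worker 1, a small overbid gains $g$ with no initial loss.

**Example 2 (underbidding).** Let $c_1=c_2+\delta$ with $\delta=0.01$, and let $T=5$. Worker 2 fails task 4 if he receives it.

| Bid of worker 1 at task 3 | Utility, task 3 | Utility, task 4 | Utility, task 5 |
|---|---|---|---|
| $c_1$ | $0$ | $g-\delta$ | $0$ |
| $c_1-2\delta$ | $-\delta$ | $0$ | $1/2-\delta$ |

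The underbid earns $0.48$ in total, while truthful bidding earns less than $0.478$.

## 8. SUMMARY AND FUTURE DIRECTIONS

Under shared beliefs, a CrowdUCB block is a sequence of second-price auctions whose winner and prices can be announced in advance. This gives the EPIC theorem without any comparison of block lengths. Without shared beliefs, the announced prices use slightly outdated estimates, and the total error is a harmonic sum.

The examples exhibit only a constant gain for a worker who accepts an initial loss. It would be useful to determine how the largest such gain grows with $T$, and how much social welfare such workers can destroy.
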